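\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{x}}
\newcommand{\rcr}{r_{\mathrm{cr}}}

\title{Schur Complement Method for the Optimal Damping Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ coupled linear oscillators with positive definite mass and
stiffness matrices, and let the damping range over all real symmetric
matrices. Arnold, Gendelman and Zharnitsky proved that the best exponential
decay rate is attained and equals the geometric mean of the natural
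frequencies. We give a short, self-contained proof. One block matrix identity
splits off a critically damped oscillator and leaves the same problem with
$n-1$ degrees of freedom. Neither the Weyl--Horn theorem nor singular values
are used. We also show that this recursion produces every optimal damping
matrix.
\end{abstract}

\noindent\textbf{Keywords.} Optimal damping, spectral abscissa, Schur complement

\smallskip
\noindent\textbf{MSC codes.} 15A18, 15A22, 70J25

\section{Introduction}\label{sec:intro}

A single oscillator
\[
\ddot x+2c\dot x+\omega^2x=0,\qquad \omega>0,
\]
has its best decay rate at critical damping, $c=\omega$. This is the value of
$c$ that completes the square: $r^2+2cr+\omega^2=(r+\omega)^2$. The purpose of
this note is to show that completing the square, one coordinate at a time,
solves the corresponding problem for any number of oscillators.

With $n$ degrees of freedom the equation of motion is
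\begin{equation}\label{eq:system}
M\ddot\X+2C\dot\X+K\X=0,\qquad \X\in\mathbb R^n.
\end{equation}
Throughout, $M$, $C$ and $K$ are real symmetric $n\times n$ matrices. The mass
$M$ and the stiffness $K$ are positive definite, and no sign condition is
placed on the damping $C$. The characteristic exponents $r_1,\dots,r_{2n}$ are
the roots of $\det(r^2M+2rC+K)$.

\begin{problem}
For fixed $M$ and $K$, find
\[
\rcr=\inf_C\ \max_{1\le j\le 2n}\Re(r_j),
\]
together with an \emph{optimal} $C$, that is, one attaining the infimum.
\end{problem}

Arnold, Gendelman and Zharnitsky, who had treated $n=2$ in \cite{AGZ2}, proved
in \cite{AGZ} that an optimal $C$ always exists and that
\begin{equation}\label{eq:rate}
\rcr=-\omega,\qquad\text{where}\quad
\omega:=\left(\frac{\det K}{\det M}\right)^{1/(2n)}.
\end{equation}
Theirs is the only proof for general $M$ and $K$ that we know. The problem
itself was studied earlier by Freitas and Lancaster \cite{FL}. As we recall
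that paper, which we did not have at hand, it contains the bound
$\rcr\ge-\omega$ and special cases of equality.

The difficulty lies in attaining the bound. In \cite{AGZ} this is converted
into the problem of finding a real matrix with prescribed eigenvalues and
singular values. Horn's theorem \cite{Horn} is invoked for existence, and the
matrix is built by the algorithm of Kosowski and Smoktunowicz \cite{KS}. The
construction requires a special ordering of the frequencies, a chain of
$2\times2$ singular value decompositions that preserves triangular form, and a
final orthogonal conjugation.

We work directly with the matrix $r^2M+2rC+K$, and replace all these steps by
the intermediate value theorem and the identity \eqref{eq:identity}. Two
ingredients are borrowed. The elimination is a step of the Cholesky
factorization. The device of choosing each pivot equal to the geometric mean
is familiar from the equal-diagonal QR decomposition of Zhang, Kav\v ci\'c and
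Wong \cite{ZKW} and the geometric mean decomposition of Jiang, Hager and Li
\cite{JHL}. Our observation is that such a step can be applied to the whole
quadratic matrix polynomial, and that it returns a smaller instance of the
damping problem.

Section~\ref{sec:prelim} proves the lower bound, and
Section~\ref{sec:method} proves that it is attained. This completes the proof
of \eqref{eq:rate}. Section~\ref{sec:examples} treats two degrees of freedom
and describes all optimal matrices. Section~\ref{sec:applications} applies the
recursion to a chain of masses.

\section{Preliminaries}\label{sec:prelim}

Let $S$ be a real invertible matrix. Replacing $M,C,K$ by
$S^TMS$, $S^TCS$, $S^TKS$ changes neither the characteristic exponents nor
$\omega$, and $C\mapsto S^TCS$ is a bijection of the symmetric matrices.
Taking $S=M^{-1/2}$, we may therefore assume that $M=I$, and we remain free to
use any orthonormal basis. Write
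\[
Q(r)=r^2I+2rC+K.
\]
The eigenvalues of $K$ are the squares of the natural frequencies
$\omega_1,\dots,\omega_n$, so that
\[
\det K=\omega^{2n},\qquad \omega=(\omega_1\cdots\omega_n)^{1/n}.
\]
The lower bound comes from the same use of Vieta's formula as in
\cite{AGZ2,AGZ}.

\begin{lemma}\label{lem:bound}
For every $C$ we have $\max_j\Re(r_j)\ge-\omega$, with equality if and only if
\begin{equation}\label{eq:goal}
\det Q(r)=(r+\omega)^{2n}.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\det Q$ is monic of degree $2n$, so
$\prod_j r_j=\det K=\omega^{2n}$. Suppose that $\Re(r_j)\le-\omega$ for all
$j$. Then every $|r_j|\ge\omega$, and the value of the product forces every
$|r_j|=\omega$. Hence $r_j=-\omega$ for all $j$. Both assertions follow.
\end{proof}

\section{Schur Complement Method}\label{sec:method}

Fix $\omega>0$. We prove by induction on $n$ that for every positive definite
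$K$ with $\det K=\omega^{2n}$ there is a symmetric $C$ satisfying
\eqref{eq:goal}. For $n=1$, take $C=\omega$.

Let $n\ge2$. Being the geometric mean of the eigenvalues of $K$, the number
$\omega^2$ lies between the minimum and the maximum of $v^TKv$ on the unit
sphere. The sphere is connected, so $v^TKv=\omega^2$ for some unit vector $v$.
In an orthonormal basis beginning with $v$, write
\begin{equation}\label{eq:blocks}
K=\begin{pmatrix}\omega^2&\omega b^T\\ \omega b&K_1+bb^T\end{pmatrix}
\qquad\text{and set}\qquad
2C=\begin{pmatrix}2\omega&b^T\\ b&2C_1\end{pmatrix}.
\end{equation}
The first equation defines $b\in\mathbb R^{n-1}$ and the symmetric matrix
$K_1$, while the symmetric matrix $C_1$ is still to be chosen. With
$Q_1(r)=r^2I+2rC_1+K_1$, we have
\begin{equation}\label{eq:identity}
Q(r)=
\begin{pmatrix}(r+\omega)^2&(r+\omega)b^T\\ (r+\omega)b&Q_1(r)+bb^T\end{pmatrix}
=
\begin{pmatrix}r+\omega&0\\ b&I\end{pmatrix}
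\begin{pmatrix}1&0\\ 0&Q_1(r)\end{pmatrix}
\begin{pmatrix}r+\omega&b^T\\ 0&I\end{pmatrix}.
\end{equation}
At $r=0$ this is a congruence between $K$ and $\operatorname{diag}(1,K_1)$. It
shows that $K_1$ is positive definite and that
$\det K_1=\omega^{-2}\det K=\omega^{2n-2}$. By the induction hypothesis we can
choose $C_1$ with $\det Q_1(r)=(r+\omega)^{2n-2}$. Taking determinants in
\eqref{eq:identity} then gives
\[
\det Q(r)=(r+\omega)^2\det Q_1(r)=(r+\omega)^{2n}.
\]
The induction is complete. Together with Lemma~\ref{lem:bound}, it proves the
main theorem of \cite{AGZ}.

\begin{theorem}\label{th:main}
Let $M=I$, and let $K$ be positive definite with natural frequencies
$\omega_1,\dots,\omega_n$. Then
\[
\rcr=-(\omega_1\cdots\omega_n)^{1/n},
\]
and this value is attained by a real symmetric damping matrix $C$.
\end{theorem}

\begin{corollary}
For all positive definite $M$ and $K$, the system \eqref{eq:system} has an
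optimal real symmetric damping matrix, and $\rcr$ is given by \eqref{eq:rate}.
\end{corollary}

\begin{proof}
Let $C$ be optimal for unit mass and stiffness $M^{-1/2}KM^{-1/2}$. By the
reduction in Section~\ref{sec:prelim}, the matrix $M^{1/2}CM^{1/2}$ is optimal
for $M$ and $K$, with the same rate $-\omega$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $M=I$.

\subsection{Two degrees of freedom}\label{sec:two}

For $n=2$ we have $K_1=\omega^2$ and $C_1=\omega$, where
$\omega^2=\omega_1\omega_2$. The trace of $K$ in \eqref{eq:blocks} gives
$2\omega^2+b^2=\omega_1^2+\omega_2^2$. In the basis adapted to $v$, therefore,
\[
C=\begin{pmatrix}\omega&b/2\\ b/2&\omega\end{pmatrix},
\qquad b=\pm(\omega_1-\omega_2).
\]
The eigenvalues of $C$ are
$\sqrt{\omega_1\omega_2}\pm\frac12(\omega_1-\omega_2)$. Both are positive
exactly when $3-\sqrt8<\omega_1/\omega_2<3+\sqrt8$, which is the range found
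in \cite{AGZ2}.

\subsection{Non-uniqueness}

Optimal matrices need not be unique, and \cite{AGZ} asks for a systematic
description of them. The choice of $v$ at each step accounts for all of the
freedom.

\begin{proposition}\label{prop:all}
Every optimal $C$ is produced by the recursion of Section~\ref{sec:method},
for suitable choices of the vectors $v$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bound}, an optimal $C$ satisfies \eqref{eq:goal}. For $n=1$
this forces $C=\omega$, so let $n\ge2$. The symmetric matrix $Q(r)$ is
invertible for real $r\ne-\omega$ and positive definite for large $|r|$. By
continuity of its eigenvalues, it is positive definite for all real
$r\ne-\omega$.

Take a unit vector $v$ with $Q(-\omega)v=0$. The monic quadratic $v^TQ(r)v$ is
nonnegative on $\mathbb R$ and vanishes at $-\omega$, so it equals
$(r+\omega)^2$. Thus $v^TKv=\omega^2$ and $v^TCv=\omega$. In an orthonormal
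basis beginning with $v$, write $K$ as in \eqref{eq:blocks}, and let $c$ be
the part of the first column of $C$ below the diagonal. The equation
$Q(-\omega)v=0$ gives $-2\omega c+\omega b=0$, so $C$ also has the form
\eqref{eq:blocks}. Now \eqref{eq:identity} yields
$\det Q_1(r)=(r+\omega)^{2n-2}$. Hence $C_1$ is optimal for $K_1$, and
induction applies.
\end{proof}

\begin{remark}
The factorization used in \cite{AGZ} can be read off afterwards. If
$K_1=A_1A_1^T$ and $2C_1=A_1+A_1^T$, then
\[
A=\begin{pmatrix}\omega&0\\ b&A_1\end{pmatrix}
\qquad\text{satisfies}\qquad K=AA^T,\quad 2C=A+A^T.
\]
By Proposition~\ref{prop:all} and induction, every optimal $C$ is thus the
symmetric part of a real matrix $A$ with $AA^T=K$ and spectrum $\{\omega\}$.
In other words, the sufficient condition of \cite{AGZ} is also necessary. For
real factorizations of general positive semidefinite matrix polynomials, see
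\cite{GW}.
\end{remark}

\section{Mechanical application}\label{sec:applications}

Take a row of $n$ unit masses joined by unit springs. The first mass is a free
end, and the last is tied to a wall by one more unit spring. Then $K$ is
tridiagonal, with diagonal $(1,2,\dots,2)$ and with $-1$ next to the diagonal.
The Schur complement of its leading entry is the stiffness matrix of the same
chain with $n-1$ masses. Hence $\det K=1$ and $\omega=1$, and at every step we
may take $v=e_1$, with $b=-e_1$. The recursion gives
\[
2C=\begin{pmatrix}
2&-1&&\\
-1&2&\ddots&\\
&\ddots&\ddots&-1\\
&&-1&2
\end{pmatrix}
=K+e_1e_1^T.
\]
So it is optimal to place a unit dashpot alongside every spring, and one more
between the free end and a fixed support. This design achieves $\rcr=-1$ for
every length of the chain.

\section{Discussion and open problems}

The proof rests on one fact: removing a critically damped oscillator by
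\eqref{eq:identity} preserves both the positivity of the stiffness and the
geometric mean of the frequencies. Repeated frequencies need no separate
treatment, and no ordering or majorization condition has to be carried through
the induction.

As in \cite{AGZ}, the damping is allowed to be indefinite.
Section~\ref{sec:two} and Proposition~\ref{prop:all} show that this cannot be
avoided in general. The proposition reduces the search for a positive definite
optimal matrix to the choice of the vectors $v$, but we have not determined
when such a choice exists for $n\ge3$. The questions of \cite{AGZ} on passive
realizations and on the connected components of the set of optimal matrices
are also not settled here.

\end{document}
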